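# Affine Switching Times in Point-Process Intensity Control with Unimodal Rewards: A Characterization and an Asymptotic Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intensity of a point process is controlled within a range $[\lambda_a,\lambda_b]$, $0<\lambda_a<\lambda_b$, to maximize an expected reward of the final count. When the reward is the indicator of one count, Defourny found that with $k$ arrivals to go, the optimal switch occurs $k\theta$ before the deadline, for an explicit $\theta$. We treat all rewards that are unimodal, not monotone, and of polynomial growth. We prove that the switching times are $k\theta+c^*+\gamma/k+o(1/k)$, with the same $\theta$. We also determine all such rewards for which an affine policy is optimal from every initial condition: they are the fixed points of an explicit random reflection. For a target interval containing at least two counts, consecutive switching times are more than $\theta$ apart and $\gamma<0$. This disproves Defourny's conjecture that they are affine. His conjecture on the log-concavity of the value function is proved.

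*Keywords:* Point processes, Intensity control, Affine policies, Reflection principle, Switching times

## 1. Introduction

A controller observes a simple point process with count $S_\tau$, and selects a predictable intensity with values in $[\lambda_a,\lambda_b]$, where $0<\lambda_a<\lambda_b<\infty$. Given a deadline $T$ and a reward $R:\mathbb Z\to\mathbb R$, the problem is

$$\max_\pi\ \mathbb E^\pi[R(S_T)].\tag{1}$$

We call $R$ *admissible* if it has at most polynomial growth, is unimodal, and is not monotone. Let $C$ be its smallest maximizer. Then $R$ is nondecreasing on $s\le C$ with $R(C-1)<R(C)$, and it is nonincreasing and nonconstant on $s\ge C$. Indicators of bounded intervals are admissible, and so are the negatives of the quadratic and newsvendor losses.

We describe the state by the time-to-go $t=T-\tau\ge0$ and the count-to-go $k=C-S_\tau\in\mathbb Z$. A policy is called *optimal* if it is optimal from every $(k,t)$. The *affine policy* $\pi(\alpha,c)$, where $\alpha>0$, uses $\lambda_b$ if $t<\alpha k+c$ and $\lambda_a$ otherwise.

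The optimality conditions for (1), and the existence of bang-bang solutions, go back to Brémaud [1, 2]. The value of (1) is also an upper expectation under intensity uncertainty [3], for which numerical methods are given in [4]. The closest work is that of Defourny [5]. His main result states that for $R=1_C$ the policy $\pi(\theta,0)$ is optimal, where

$$\theta=\frac{\log(\lambda_b/\lambda_a)}{\lambda_b-\lambda_a}.\tag{2}$$

The general step of his argument uses a formula identified from symbolic computations. He conjectures that the value function is log-concave in time, and that the switching times remain affine in $k\ge1$ for the target $\{C,\dots,C+r\}$. We know of no later work on these questions. For Brownian motion with bounded controlled drift, Chen, Liu, Qian and Xu [6] use reflection to show that a symmetric unimodal reward, such as the indicator of an interval, has a straight switching boundary.

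The present paper extends the result of [5] to all admissible rewards. Let $t_k$ be the optimal switching time at count-to-go $k$. We show that there are constants $c^*,\gamma$ such that

$$t_k=k\theta+c^*+\gamma/k+o(1/k)\qquad(k\to\infty).\tag{3}$$

Thus the slope does not depend on the reward. To describe when an affine policy is exactly optimal, let $\xi_1,\xi_2,\dots$ be independent with density $\lambda_ae^{(\lambda_b-\lambda_a)u}$ on $[0,\theta]$. Definition (2) is precisely what gives this density total mass one. Put

$$\sigma(x)=\min\{n\ge0:\ \xi_1+\dots+\xi_n\ge x\}.\tag{4}$$

We prove that $\pi(\alpha,c)$ is optimal if and only if $\alpha=\theta$, $-\theta<c\le0$, and

$$R(C-k)=\mathbb E\,R\big(C-k+\sigma(k\theta+c)\big)\qquad\text{for all }k\ge1.\tag{5}$$

For $R=1_C$ and $c=0$ both sides vanish, which gives an independent proof of the result of [5]. In general, (5) matches each overshoot penalty with exactly one shortfall penalty for each $c$. For the target interval with $r\ge1$ we obtain $\gamma<0$, so the conjectured affine structure fails for every $r\ge1$ and every intensity range.

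A counting process has no spatial symmetry, and our main tool is a random substitute for it, built from $\sigma$. The way we use this reflection is inspired by the moving-plane method [7], and by its combination with the counting of sign changes in [8]. The kernels in our estimates are classical in ballot problems [9].

Section 2 gives the optimality conditions. Section 3 establishes shape properties of the value function and the reflection identity. Section 4 states and proves the main theorem. Section 5 gives an example, and Section 6 discusses consequences.

## 2. Optimality conditions

In all proofs, time is measured in units of $\theta$. The intensity bounds become $a=\lambda_a\theta$ and $b=\lambda_b\theta$. With $\delta=b-a$, we have

$$b=ae^\delta,\qquad a<1<b,\qquad \rho:=ae^{1-a}=be^{1-b}<1,\tag{6}$$

and $\xi_i$ has density $ae^{\delta u}$ on $[0,1]$. We write $y^\pm=\max(\pm y,0)$. The symbol $\lesssim$ hides a constant that may depend on $a,b,R$ and on parameters that have been fixed.

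Let $g_k=R(C-k)$ and $H(y)=\max(ay,by)$. The Hamilton–Jacobi–Bellman equations are

$$v_k'=H(D_k),\qquad D_k:=v_{k-1}-v_k,\qquad v_k(0)=g_k.\tag{7}$$

The right side is Lipschitz for each norm $\sup_k|v_k|/(1+|k|)^p$, so there is a unique global solution of polynomial growth.

Take any policy started from $(k,t)$, and let $\kappa_u$ and $\lambda_u$ be its count-to-go and intensity at time-to-go $u$. The number of arrivals has moments of all orders, so Dynkin's formula gives

$$v_k(t)-\mathbb E\,g_{\kappa_0}=\mathbb E\int_0^t\big[H(D_{\kappa_u}(u))-\lambda_uD_{\kappa_u}(u)\big]du.\tag{8}$$

The integrand is nonnegative. Hence $v$ is the value function, and a policy is optimal exactly when, up to null sets, it uses $b$ where $D>0$ and $a$ where $D<0$.

The differences satisfy

$$D_k'=H(D_{k-1})-H(D_k).\tag{9}$$

This system preserves the componentwise order of initial data. Indeed, $(e^{bt}D_k)'=e^{bt}[H(D_{k-1})+bD_k-H(D_k)]$ is nondecreasing in $D$, so the Picard iterates are ordered.

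## 3. Unimodality and reflection properties

Throughout, $R$ is admissible. We begin with the switching structure, which for $R=1_C$ is described in [5, Section 3]. Set $t_k=0$ for $k\le0$.

**Proposition 1.** *We have $D_k\le0$ for $k\le0$, and $D_0(t)<0$ for $t>0$. There are finite times $0<t_1<t_2<\cdots$ such that, for $k\ge1$, $D_k>0$ on $(0,t_k)$ and $D_k<0$ on $(t_k,\infty)$.*

*Proof.* For $k\le0$ the solution of (9) is $D_k(t)=\sum_{n\ge0}e^{-at}(at)^nD_{k-n}(0)/n!$. This gives the first claim.

Let $k\ge1$ and assume the claims for smaller indices. Then $D_k>0$ on $(0,t_{k-1})$ and at $t_{k-1}$. For $k=1$ this says that $D_1(0)>0$, and for $k\ge2$ it follows from (9) and $D_k(0)\ge0$. At any later zero of $D_k$ we have $D_k'<0$, so there is at most one.

For $t>t_{k-1}$ we have $D_{k-1}'\le-aD_{k-1}$. Hence $D_{k-1}(t)\le-\varepsilon e^{-at}$ for some $\varepsilon>0$ and all large $t$. If $D_k$ stayed positive, then $(e^{bt}D_k)'\le-a\varepsilon e^{\delta t}$ for large $t$, which is impossible. $\square$

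The next statement contains Conjecture 1 of [5].

**Proposition 2.** *Let $R\ge0$ be log-concave, with support a finite interval of integers, and let $k_0=\min\{k:g_k>0\}$. Then $v_k$ is log-concave on $(0,\infty)$ for all $k\ge k_0$.*

*Proof.* For $t>0$ we have $v_k>0$ if $k\ge k_0$, and $v_k=0$ otherwise. With $\varphi_k=v_{k-1}/v_k$ we have $(\log v_k)'=H(\varphi_k-1)$. So it suffices to show that $\varphi_k$ is nonincreasing. This holds for $\varphi_{k_0}=0$. Assume it for $k-1$, and note that

$$(\log\varphi_k)'=H(\varphi_{k-1}-1)-H(\varphi_k-1).$$

Suppose $\varphi_k(u)<\varphi_{k-1}(u)$ for some $u>0$. Following this equation backward from $u$ gives

$$\varphi_k(t)\le\varphi_k(u)<\varphi_{k-1}(u)\le\varphi_{k-1}(t)\qquad(0<t\le u).$$

Then $(\log v_k)'$ is bounded near $0$, so $g_k>0$, and therefore $g_{k-1}>0$. Letting $t\downarrow0$ yields $g_{k-1}^2<g_kg_{k-2}$, a contradiction. Hence $\varphi_k\ge\varphi_{k-1}$, and $\varphi_k$ is nonincreasing. $\square$

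We now compare the switching times with a line $t=k+c$, for a fixed $c\in\mathbb R$. Write $x_j=x_j(t)=j+c-t$. Define the reflection $Q$ and the defect $W$ by

$$(Qv)_j(t)=\mathbb E\,v_{j-\sigma(x_j)}(t),\qquad W=Qv-v.$$

These are well defined, since $\mathbb P(\sigma(x)>n)\le(bx)^n/n!$ for $x>0$. Because $\sigma(x)\ge x$, the reflection only involves indices $i$ with $x_i\le0$. We have $W_j=0$ when $x_j\le0$, whereas $W_j(t)\to D_j(j+c)$ as $t\uparrow j+c$. With $Z_n=\sum_{l=1}^n(1-\xi_l)$, telescoping gives

$$W_j=\sum_{i\le j}\mathbb P(\sigma(x_j)>j-i)\,D_i=\sum_{i\le j}\mathbb P(Z_{j-i}>-x_i)\,D_i.\tag{10}$$

For $\lambda\in\{a,b\}$ and $x\ge0$, introduce the ballot kernels

$$p^\lambda_n(x)=\frac{x(x+n)^{n-1}}{n!}\,\lambda^ne^{-\lambda(x+n)}\qquad(n\ge1),\tag{11}$$

with $p_0^\lambda(x)=e^{-\lambda x}$ and $p_n^\lambda=0$ for $n<0$. Differentiation shows that

$$\partial_xp_n^\lambda(x)=\lambda\big(p^\lambda_{n-1}(x+1)-p^\lambda_n(x)\big).\tag{12}$$

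By (6) and Stirling's formula, for $n\ge1$,

$$\begin{aligned}p_n^\lambda(x)&=q_n\,xe^{-\lambda x}(1+x/n)^{n-1},\\ q_n&:=\frac{\rho^nn^{n-1}}{e^nn!}=\frac{\rho^nn^{-3/2}}{\sqrt{2\pi}}\Big(1-\frac1{12n}+O(n^{-2})\Big).\end{aligned}\tag{13}$$

With $q_0=1$, it follows that $p_n^\lambda(x)\le q_n(1+x)e^{(1-\lambda)x}$ for all $n\ge0$.

Let $G_k(j,t)=p^b_{k-j}(x_j)$ if $x_j>0$, and $G_k(j,t)=0$ otherwise. For $0\le t<k+c$, define the finite sum

$$I_k(t)=\sum_jG_k(j,t)W_j(t).$$

**Proposition 3.** *Where $x_j>0$ and $x_j\neq1$,*

$$W_j'=b(W_{j-1}-W_j)+\delta\big((QD^+)_j-D_j^-\big).\tag{14}$$

*The function $I_k$ is continuous, tends to $D_k(k+c)$ as $t\uparrow k+c$, and satisfies, except at finitely many times,*

$$I_k'=\delta\sum_jG_k(j,t)\big((QD^+)_j-D_j^-\big).\tag{15}$$

*Proof.* Let $f_n(x)=\mathbb P(\sigma(x)=n)$. For $x>0$ and $n\ge1$, conditioning on $\xi_1$ gives $f_n(x)=\int_{x-1}^xae^{\delta(x-y)}f_{n-1}(y)\,dy$. Since $ae^\delta=b$,

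$$f_n'(x)=\delta f_n(x)+af_{n-1}(x)-bf_{n-1}(x-1)\qquad(x\ne1).$$

The tail bound on $\sigma$ permits termwise differentiation of $(Qv)_j=\sum_nf_n(x_j)v_{j-n}$. We obtain

$$\begin{aligned}(Qv)_j'&=(Qv')_j-\delta(Qv)_j-a\big(Q(v+D)\big)_j+b(Qv)_{j-1}\\&=\big(Q(v'-aD)\big)_j+b\big((Qv)_{j-1}-(Qv)_j\big).\end{aligned}$$

By (7), $v'-aD=\delta D^+$ and $v'-bD=\delta D^-$. This proves (14).

By (12), $\partial_tG_k(j,t)=b(G_k(j,t)-G_k(j+1,t))$ for $x_j>0$. Summation by parts then gives (15). Finally, as $x_j\downarrow0$, $G_k(j,t)$ tends to $0$ if $j<k$ and to $1$ if $j=k$. This gives the continuity and the limit. $\square$

The two source terms in (15) vanish where the optimal policy agrees with the affine one. This leads to a comparison principle.

**Proposition 4.** *Fix $u\ge0$. Let $K$ be the least integer with $K+c>u$, and let $k\ge K$.*

*(a) If $t_{K-1}\le u$ and $I_j(u)\le0$ for $K\le j\le k$, then $t_k\le k+c$.*

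*(b) If $K\ge1$, $t_K\ge u$ and $I_j(u)\ge0$ for $K\le j\le k$, then $t_k\ge k+c$. The inequality is strict if $I_k(u)>0$.*

*Proof.* Both parts are proved by induction on $k$.

(a) At times in $[u,k+c)$, an index $i$ with $x_i\le0$ satisfies $i<k$. It has $D_i\le0$, by assumption if $i<K$ and by induction otherwise. So $QD^+$ vanishes in (15), and $D_k(k+c)\le I_k(u)\le0$.

(b) By induction, the terms $D_j^-$ with $j<k$ vanish in (15) after time $u$. Suppose $t_k<k+c$. Then $I_k$ is nondecreasing on $[u,t_k]$, so $I_k(t_k)\ge0$. At time $t_k$ we have $x_{k-1}\le0$, and hence $I_k(t_k)=e^{-bx_k}W_k(t_k)$. This is negative by (10) and Proposition 1, a contradiction. Thus $t_k\ge k+c$. Now (15) gives $D_k(k+c)\ge I_k(u)$, which proves the last claim. $\square$

Two estimates will be needed for the asymptotics. The first quantifies how the reflection responds to a displacement of the line. Put $\eta_0=(1-1/b)^2$.

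**Proposition 5.** *Let $x\in\mathbb R$ and $w_n\ge0$ for $n\ge0$. Assume that $w_n=0$ when $x+n\le0$, and that $w_nb^n/(x+n)$ is nonincreasing over the remaining $n$. Let $\Phi(y)=\sum_nw_n\mathbb P(Z_n>y)$.*

*(a) If $x+n\ge1$, then $\sum_{l>n}w_l\le(1-\eta_0)\sum_{l\ge n}w_l$.*

*(b) If $x\le0$ and $0<\varepsilon\le1$, then $\Phi(\varepsilon-x)\le(1-\eta_0\varepsilon^2/4)\,\Phi(-x)$.*

*Proof.* (a) We have $w_{n+l}\le(1+l)b^{-l}w_n$, so $\sum_{l\ge n}w_l\le w_n/\eta_0$.

(b) Let $N=\min\{n:Z_n>-x\}$. Then $x+N>0$ and $\Phi(-x)=\mathbb E\sum_{n\ge N}w_n$. The steps of $Z$ have the decreasing density $be^{-\delta u}$ on $[0,1]$. Given $N$ and $Z_{N-1}$, the overshoot $Z_N+x$ and the next step are independent, with nonincreasing densities on $[0,1]$. Each is therefore at most $\varepsilon/2$ with conditional probability at least $\varepsilon/2$. When both are, $Z_n>\varepsilon-x$ requires $n\ge N+2$. On this event, apply (a) with $n=N+1$. $\square$

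The second estimate concerns the linear equation on the low-intensity side of the line.

**Proposition 6.** *Fix an integer $K$ with $u=K+c\ge0$. Let $y$ be the solution of polynomial growth of $y_k'=a(y_{k-1}-y_k)$ on $t\ge\max(u,k+c)$, with data $y_j(u)\ge0$ of polynomial growth for $j<K$, and $y_k(k+c)=0$ for $k\ge K$. Then $y_k(k+c+X)/q_k$ converges as $k\to\infty$ for each $X\ge0$. It is bounded uniformly over bounded sets of $X$.*

*Proof.* Write $y=\sum_{j<K}y_j(u)\,y^j$, where $y^j\ge0$ is the solution with unit data at $j$. By (12), for $i<K$ the function

$$Y^i_k(t)=p^a_{k-i}(t-k-c)$$

is a nonnegative solution with the same boundary values. The matrix $(Y^i_l(u))_{j\le i,l<K}$ is triangular with positive diagonal, so $y^j$ is a finite linear combination of the $Y^i$. By (13), the claimed limit exists for each $y^j$.

To dominate the series, put $\ell=K-j$ and $i=j-\ell^2$. Comparing data gives $y^j\le Y^i/Y_j^i(u)$. Moreover $Y^i_j(u)=p^a_{\ell^2}(\ell)\ge q_{\ell^2}e^{(1-a)\ell-1}$. Therefore, for bounded $X$ and $k\ge\max(K,1)$,

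$$y^j_k(k+c+X)\lesssim e^{-(1-a)\ell}\,\frac{q_{k-K+\ell+\ell^2}}{q_{\ell^2}}\lesssim\ell^3e^{-(1-a)\ell}q_k.$$

Since $a<1$, dominated convergence applies. $\square$

## 4. Optimal intensity policy

By (8) and Proposition 1, the optimal policy uses $\lambda_b$ for $t<t_k$ and $\lambda_a$ for $t>t_k$. Our main result describes the times $t_k$. It is stated in the original time unit.

**Theorem 7.** *Let $0<\lambda_a<\lambda_b<\infty$, and let $R$ be admissible.*

*(i) There are real constants $c^*,\gamma$ such that $t_k=k\theta+c^*+\gamma/k+o(1/k)$.*

*(ii) The policy $\pi(\alpha,c)$ is optimal if and only if $\alpha=\theta$, $-\theta<c\le0$, and (5) holds. For each such $c$, every nonincreasing nonconstant sequence $(R(s))_{s\ge C}$ of polynomial growth has exactly one admissible extension satisfying (5). The only finitely supported rewards with an optimal affine policy are the positive multiples of $1_C$.*

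*(iii) Suppose that $R\ge0$, that $R(s)=0$ for $s<C$, and that $R(C+1)>0$. Then $t_1>\theta$, $\ t_{k+1}-t_k>\theta$ for all $k\ge1$, and $\gamma<0$. If $R$ is the indicator of $\{C,\dots,C+r\}$ with $r\ge1$, then also $0<c^*<r\theta$.*

The rest of this section proves the theorem. We return to $\theta=1$ and write $c_k=t_k-k$ for $k\ge0$. Steps 1–5 prove (i), Step 6 proves (ii), and Step 7 proves (iii).

**Step 1: the sequence $c_k$ is bounded.** We first show that for each positive $z\ne1$ there is a time $u$ with

$$(z-1)\sum_iz^iD_i(u)>0,\tag{16}$$

the value $+\infty$ being allowed. Write $P_z=\sum_iz^iD_i^+$ and $N_z=\sum_iz^iD_i^-$.

Consider $z<1$. By order preservation, we may replace all negative entries of $D(0)$ but one by zero. Then (16) holds at $u=0$ for small $z$. Comparison with the solutions started from $D^+(0)$ and from $-D^-(0)$ gives

$$P_w(t)\lesssim e^{b(w-1)t}\quad(0<w<1),\qquad N_w(t)\lesssim e^{a(w-1)t}\quad(w>0).$$

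By (9),

$$(P_z-N_z)'=(z-1)\sum_iz^iH(D_i)\le a(z-1)(P_z-N_z).$$

So if (16) holds for $z$, then $N_z(t)\gtrsim e^{a(z-1)t}$ for large $t$. The Cauchy–Schwarz inequality $N_z^2\le N_wN_{z^2/w}$ then gives

$$N_w(t)\gtrsim\exp\big(at[w-1-(w-z)^2/w]\big).$$

Thus (16) holds for $w$ whenever $a(w-z)^2/w<\delta(1-w)$. Finitely many such steps reach any point of $(0,1)$.

For $z>1$, keep only $D_1(0)$ among the positive entries. Then (16) holds at $u=0$ for large $z$. The bound on $P_w$ now holds for all $w>0$, and the bound on $N_w$ holds for $w>1$. We have $(P_z-N_z)'\ge b(z-1)(P_z-N_z)$. The same argument, applied to $P$, passes from $z$ to $w$ whenever $b(w-z)^2/w<\delta(w-1)$. This proves (16).

Return to the original data. By (10),

$$I_k(u)=\sum_i\Lambda_iD_i(u),\qquad\Lambda_i=\sum_{n\ge0}G_k(i+n,u)\,\mathbb P(Z_n>-x_i).$$

For $x_j>0$ and $j\le k$, (11) gives

$$\frac{G_k(j+1,u)}{G_k(j,u)}=\frac{x_j+1}{bx_j}\cdot\frac{k-j}{x_j+k-j}\le\frac{x_j+1}{bx_j}.$$

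So Proposition 5 applies with $x=x_i$ and $w_n=G_k(i+n,u)$. If $x_i\le0$, then $\Lambda_i=\Phi(-x_i)$ and $\Lambda_{i-1}=\mathbb E\,\Phi(\xi_1-x_i)$. Also $\mathbb P(\xi_1\ge1/2)\ge1/2$. With $z=1-\eta_0/32$, we conclude that for all $c,k,u$,

$$\Lambda_{i+1}\le z\Lambda_i\quad\text{if }x_i\ge1,\qquad\Lambda_{i-1}\le z\Lambda_i\quad\text{if }x_i\le0.\tag{17}$$

By (16), there are $u$ and $\ell\le0$ with $\sum_{i\ge\ell}z^iD_i(u)<0$. Choose $c$ so that $x_\ell(u)=1$. On $i\ge\ell$, the sequence $\Lambda_iz^{-i}$ is nonincreasing, while $D_i(u)$ is first nonpositive and then nonnegative. Hence $\sum_{i\ge\ell}\Lambda_iD_i(u)\le0$. The terms with $i<\ell$ are nonpositive, so $I_k(u)\le0$ for all $k\ge\ell$. Proposition 4(a) now bounds $c_k$ above.

Likewise, there are $u$ and $\ell$ with $\sum_{i\le\ell}z^{-i}D_i(u)>0$. This forces $\ell\ge1$ and $t_\ell>u$. Choose $c$ so that $x_\ell(u)=0$. Then $\Lambda_iz^i$ is nondecreasing on $i\le\ell$, and $D_i(u)\ge0$ for $i>\ell$. So $I_k(u)\ge0$ for all $k>\ell$, and Proposition 4(b) bounds $c_k$ below.

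**Step 2: the size of $D$ near the switching times.** We claim that for each fixed $L$,

$$|D_k'(t)|\lesssim q_k,\qquad|D_k(t)|\lesssim q_k|t-t_k|\qquad(k\ge1,\ t\ge0,\ |t-k|\le L).\tag{18}$$

Let $L_0\ge1$ be an integer bounding all $|c_k|$. Take $y$ from Proposition 6, with $c=-L_0$, $K=L_0$ and data $D^-(0)$. For $k\le0$ we have $D_k^-=y_k$. For $k\ge1$, the function $D_k^-$ vanishes up to $t_k$ and solves the linear equation afterwards. Induction on $k$ gives $D_k^-\le y_k$ wherever $y_k$ is defined. So $D_k^-(t)\lesssim q_k$ when $|t-k|$ is bounded.

We may assume that $L\ge L_0$ is an integer and that $k$ is large. On $[k-L,k+L]$ the function $D_{k-2L}$ is negative, hence $O(q_k)$. At time $k+L$, all of $D_{k-2L+1},\dots,D_k$ are nonpositive, hence $O(q_k)$. Solve these $2L$ equations of (9) backward from $k+L$. By Gronwall's inequality, their solutions are $O(q_k)$ on the whole interval. Together with (9) and $D_k(t_k)=0$, this proves (18).

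**Step 3: an expansion along a line.** Fix $c$. Define a signed measure $\mu$ on $\{(j,u):0\le u<j+c\}$, with mass $W_j(0)$ at $(j,0)$ and density $\delta((QD^+)_j-D_j^-)$ in $u$. Proposition 3 says that

$$D_k(k+c)=\int G_k\,d\mu.\tag{19}$$

Writing $x=j+c-u$, set

$$s_j=\rho^{-j}\int(1+x)^3e^{-(b-1)x}\,|\mu|(j,du),\qquad\Delta_n=\sup_{i\ge n}|c_i-c|.$$

For $j\ge1$ we bound the three contributions to $s_j$, using (18) and $\rho e^{b-1}=b$.

- The atom contributes at most $b^{-j}$ times a polynomial in $j$.
- The term $D_j^-$ is supported on $t_j<u<j+c$. It contributes $O\big(j^{-3/2}((c-c_j)^+)^2\big)$.
- The term $(QD^+)_j$ involves $D_i^+(u)$ only for $1\le i<j$ and $i+c\le u<t_i$, where $x=j-i+O(1)$. It contributes $O\big(\sum_{1\le i<j}(j-i)^3b^{i-j}i^{-3/2}((c_i-c)^+)^2\big)$.

Consequently,

$$s_j\lesssim j^{-3/2}\Delta_{j/2}^2+b^{-j/3}.\tag{20}$$

Define

$$h(j,u)=\rho^{-j}x^+e^{-(b-1)x},\qquad\omega(j,u)=\tfrac32j-x-\tfrac12x^2,\qquad M(c)=\int h\,d\mu.$$

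The integral converges absolutely by (20). On the support of $\mu$, the index $j$ is bounded below. Use (13) and the inequalities $1-(x+x^2/2)/n\le(1+x/n)^{n-1}e^{-x}\le1$. They give, for $j\le k/2$,

$$|G_k/q_k-h|\lesssim k^{-1}(1+|j|)(1+x)^2h.\tag{21}$$

Formula (13) also gives $k(G_k/q_k-h)\to h\omega$ at each fixed $(j,u)$.

We split (19) as

$$D_k(k+c)/q_k=M(c)+E_1+E_2+E_3,\tag{22}$$

where

$$E_1=\int_{j\le k/2}\Big(\frac{G_k}{q_k}-h\Big)d\mu,\qquad E_2=-\int_{j>k/2}h\,d\mu,\qquad E_3=\int_{j>k/2}\frac{G_k}{q_k}\,d\mu.$$

By (21), the bound following (13), and $\sum_n\rho^{-n}q_n<\infty$,

$$|E_1|\lesssim\frac1k\sum_{j\le k/2}(1+|j|)s_j,\qquad|E_2|\le\sum_{j>k/2}s_j,\qquad|E_3|\lesssim k^{3/2}\sup_{j>k/2}s_j.\tag{23}$$

In particular, $E_1$ and $E_2$ are $O(k^{-1/2})$.

Let $c_+=\limsup c_k$ and $c_-=\liminf c_k$. For $c=c_+$, the positive part of $\mu$ contributes $o(j^{-3/2})$ to $s_j$, so $\limsup E_3\le0$. Along a subsequence with $c_k\to c_+$, the left side of (22) tends to zero by (18). Hence $M(c_+)\ge0$. At $c=c_-$ the same reasoning applies to the negative part of $\mu$. Thus

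$$M(c_-)\le0\le M(c_+).\tag{24}$$

**Step 4: the sequence $c_k$ converges.** The function $h$ vanishes at $x=0$, and satisfies $\partial_uh(j,u)=b(h(j,u)-h(j+1,u))$ for $x>0$. As in Proposition 3, it follows that $M(c)=\lim_{u\to\infty}\sum_jh(j,u)W_j(u)$. For each $u$, the sums involved converge geometrically. By (10),

$$M(c)=e^{-(b-1)c}\lim_{u\to\infty}\sum_i\psi(i+c-u)\,\widetilde D_i(u),\tag{25}$$

where

$$\widetilde D_i(u)=b^{-i}e^{(b-1)u}D_i(u),\qquad\psi(x)=\sum_{n\ge0}(x+n)^+b^{-n}\,\mathbb P(Z_n>-x).$$

Suppose that $\varepsilon=c_+-c_->0$. For $x\le0$, Proposition 5(b) with $w_n=(x+n)^+b^{-n}$ gives

$$\psi(x-\varepsilon)\le(1-\eta)\psi(x),\qquad\eta:=\eta_0\min(\varepsilon,1)^2/4.$$

On $(0,\infty)$ the function $\psi$ is affine and increasing. So $\psi(x)\le(1+\eta)\psi(x-\varepsilon)$ for large $x$.

Put

$$A_\pm(u)=\sum_i\psi(i+c_\pm-u)\widetilde D_i^-(u),\qquad B_\pm(u)=\sum_i\psi(i+c_\pm-u)\widetilde D_i^+(u).$$

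For fixed $L$, the terms with $|i-u|\le L$ tend to zero by (18). If $L$ is large, Step 1 shows that the remaining nonzero terms have $i<u-L$ in $A_\pm$, and $i>u+L$ in $B_\pm$. Therefore

$$A_-\le(1-\eta)A_++o(1),\qquad B_+\le(1+\eta)B_-+o(1).$$

By (24) and (25), we also have $B_-\le A_-+o(1)$ and $A_+\le B_++o(1)$. Together these give $B_-\le(1-\eta^2)B_-+o(1)$. So $B_-(u)\to0$.

To contradict this, take $c=\inf_{k\ge0}c_k-1$. If $x_i>0$, then $u<t_{i-1}$, so (9) gives $\widetilde D_i'=\widetilde D_{i-1}-\widetilde D_i$. With $K$ the least index such that $x_K>0$, we get, for almost every $u$,

$$\frac d{du}\sum_ix_i^+\widetilde D_i=x_K\widetilde D_{K-1}\ge0.$$

The sum is thus nondecreasing, and it is positive for $u>0$. It is also at most $B_-(u)$, because $\psi(x)\ge x^+$ and $c\le c_-$. This is a contradiction.

Hence $c_k$ has a limit $c^*$, and $M(c^*)=0$ by (24).

**Step 5: the term of order $1/k$.** Take $c=c^*$. We first show that

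$$-D_{k-1}(k+c)/q_k\to\beta\in(0,\infty).\tag{26}$$

Choose $K\ge2$ with $|c_j-c|<1/4$ for $j\ge K-1$. For $j<K$, let $y_j=-D_j$. For $j\ge K$, let $y_j$ solve $y_j'=a(-D_{j-1}-y_j)$ with $y_j(t_j)=0$, so that $y_j=-D_j$ after $t_j$.

Since $t_{j-1}<j+c$ for $j\ge K$, the family $y$ solves the differential equations of Proposition 6. By (18), its boundary values satisfy $y_j(j+c)=o(q_j)$. Thus $y_k(k+c+1)$ is the sum of a term covered by Proposition 6 and of

$$\sum_{j=K}^ky_j(j+c)\,p^a_{k-j}(1).$$

Divide this sum by $q_k$. The terms with $j\le k/2$ converge individually and are $O(j^{-3/2})$. Those with $j>k/2$ add up to $o(1)$. So the limit in (26) exists and is finite.

For positivity, induction on $j\ge K$ using (12) gives

$$-D_j(t)\ge|D_K(K+c+\tfrac12)|\;p^a_{j-K}(t-j-c-\tfrac12)\qquad(t\ge j+c+\tfrac12).$$

Taking $j=k-1$ and $t=k+c$ shows that $\beta>0$.

By (9), (18) and (26), we have $D_k'=-(a\beta+o(1))q_k$ uniformly between $t_k$ and $k+c$. Since $M(c)=0$, equation (22) becomes

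$$(a\beta+o(1))(c_k-c)=E_1+E_2+E_3.\tag{27}$$

With (20) and (23), this gives $\Delta_{4k}\lesssim k^{-1/2}+\Delta_k^2$. As $\Delta_k\to0$, for large $k$ we have

$$\sqrt{4k}\,\Delta_{4k}\le O(1)+\tfrac12\sqrt k\,\Delta_k.$$

Iterating, and using the monotonicity of $\Delta$, we find $\Delta_k=O(k^{-1/2})$. Now (20) gives $s_j=O(j^{-5/2})$, and then (23) and (27) give $\Delta_k=O(1/k)$.

Using (20) once more, $s_j=O(j^{-7/2})$. Hence $E_2+E_3=O(k^{-2})$. By (21) and dominated convergence, $kE_1\to\int h\omega\,d\mu$. This proves (i), with

$$\gamma=\frac1{a\beta}\int h\,\omega\,d\mu.\tag{28}$$

**Step 6: exactly affine policies.** The process remains at its initial count over any bounded interval with positive probability. So, by (8) and Proposition 1, $\pi(\alpha,c)$ is optimal if and only if $c\le0$ and $t_k=\alpha k+c$ for all $k\ge1$.

Suppose this holds. Part (i) gives $\alpha=1$, and $t_1>0$ gives $c>-1$. Both source terms in (15) vanish, so $I_k(0)=D_k(k+c)=0$ for all $k\ge1$. These equations are triangular in $W_1(0),W_2(0),\dots$, with positive diagonal. Hence $W(0)=0$, which is (5).

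Conversely, let $-1<c\le0$ and $W(0)=0$. Both parts of Proposition 4 apply with $u=0$ and $K=1$. They give $t_k=k+c$ for all $k\ge1$.

For the remaining claims we use three facts about $x>0$:

- $\sigma(x)>x$ almost surely;
- $\sigma(x)$ takes every integer value above $x$ with positive probability;
- $\sigma(x+1)\ge\sigma(x)+1$.

By the first fact, the right side of (5) involves only counts $s\ge C$, so (5) defines a unique extension. By the third, $R(C-k)$ is nonincreasing in $k\ge1$. By the second, $R(C-1)<R(C)$. The tail bound on $\sigma$ gives polynomial growth. So the extension is admissible.

Finally, let $R$ be admissible, finitely supported, and satisfy (5). Then $R\ge0$ and $R(C)>0$. For large $k$ the left side of (5) is zero, so the second fact gives $R(C+n)=0$ for all integers $n>c$. Hence $c=0$, and $R$ vanishes above $C$. By (5) and the first fact, it also vanishes below $C$. This proves (ii).

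**Step 7: rewards that vanish below the target.** Under the assumptions of (iii), we prove by induction that $0=c_0<c_1<c_2<\cdots$.

For $c=0$ we have $W_1(0)\ge\mathbb P(\sigma(1)=2)\,g_{-1}>0$. Proposition 4(b) gives $c_1>0$.

Suppose $c_0<\dots<c_k$ with $k\ge1$, and take $c=c_k$. Up to time $t_k$, the term $QD^+$ in (14) vanishes. So for $1\le j\le k+1$,

$$(e^{bt}W_j)'=be^{bt}W_{j-1}\quad\text{a.e. on }[0,\min(t_j,t_k)),\qquad W_j(0)\ge0.\tag{29}$$

The initial inequality holds because $g\ge0$ and $g_j=0$. By (10), we also have $W_j\le0$ on $[t_j,\infty)$ for every $j$.

Say that a function has pattern $(+,-)$ if it is nonnegative on an initial interval, possibly empty, and nonpositive afterwards. The function $W_0$ has this pattern. If $W_{j-1}$ has it and $j\le k$, then (29) shows that on $[0,t_j)$ the function $e^{bt}W_j$ starts nonnegative, is first nondecreasing, and is then nonincreasing. So $W_j$ has the pattern too.

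For $j=k$, the function $e^{bt}W_k$ tends to $e^{bt_k}D_k(t_k)=0$ as $t\uparrow t_k=k+c$. Therefore $W_k\ge0$ on $[0,t_k)$. It is not identically zero there, by (29), because $W_{k-1}(t)\to D_{k-1}(k-1+c)<0$ as $t\uparrow k-1+c$.

Now (29) gives $W_{k+1}(t_k)>0$, and so $I_{k+1}(t_k)=e^{-b}W_{k+1}(t_k)>0$. Proposition 4(b) with $u=t_k$ yields $c_{k+1}>c_k$. This completes the induction.

To find the sign of $\gamma$, take $c=c^*>0$. Since all $c_i<c$, the density of $\mu$ is $-\delta D_j^-$. Since $M(c)=0$, we may replace $\omega$ in (28) by $\omega-\omega(1,0)$. On the support of $\mu$, the function $\omega$ increases with $u$, and $\omega(j+1,u)-\omega(j,u)=-x<0$. There are three kinds of contribution.

- At $(j,0)$ with $j\ge1$, we have $\mu\ge0$ and $\omega\le\omega(1,0)$.
- For $j\le0$, we have $\mu\le0$ and $\omega\ge\omega(1,0)$.
- For $j\ge1$, the density is negative on the nonempty interval $t_j<u<j+c$, and zero elsewhere. On that interval $x<c$, so $\omega>\omega(1,0)$.

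All three contributions are nonpositive, and the last is negative. Hence $\gamma<0$.

For the interval target, take $c=r$. Then $W_j(0)=-g_j\le0$ for $j>-r$, so Proposition 4(a) gives $c_k\le r$. The measure $\mu$ for this line is therefore nonpositive, and it has mass $-1$ at $(0,0)$. Thus $M(r)<0$. Since $M(c^*)=0$, we get $c^*<r$. The theorem is proved. $\square$

## 5. Numerical illustration

Take $\lambda_a=0.3$ and $\lambda_b=0.8$, as in [5], so that $\theta\approx1.962$. For the target $\{C,C+1\}$, integrating (9) shows that $y=t_1/2$ solves $(y-1)e^y=16/9$. This gives $t_1\approx2.854$, and one more integration gives $t_2\approx4.886$. The gap $t_2-t_1\approx2.032$ exceeds $\theta$, whereas the gaps tend to $\theta$ by Theorem 7(i).

An affine policy becomes optimal if shortfalls receive suitable partial credit. Keep $R(C)=R(C+1)=1$ and $R(s)=0$ for $s>C+1$. Condition (5) with $c=0$ then reads

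$$R(C-k)=\mathbb P(\sigma(k\theta)=k+1)=\frac{\lambda_b^{k+1}}{k!}\int_0^\theta u^ke^{-(\lambda_b-\lambda_a)u}\,du.$$

For $k=1,2,3$ these values are approximately $0.658$, $0.315$ and $0.117$. With this reward, $t_k=k\theta$ for every $k\ge1$.

## 6. Discussion

Theorem 7(iii) disproves Conjecture 2 of [5] also in its original setting, where $S_0=0$ is fixed. Given $r\ge1$ and the intensity range, the sequence $t_1,\dots,t_C$ is not affine once $C$ is large enough. If $T>t_C$, then under any policy each count-to-go $1\le k\le C$ is occupied throughout a neighborhood of $t_k$ with positive probability. By (8), every policy whose switching times are affine in these $k$ is strictly suboptimal.

Little is lost by using the asymptotic line for large counts-to-go. For an admissible reward, consider the policy that switches at $t_k$ for $k\le K$ and at $k\theta+c^*$ for $k>K$. By (8), (18) and Theorem 7(i), its loss is

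$$O\Big(\sum_{k>K}q_kk^{-2}\Big)=O\big(\rho^KK^{-7/2}\big),$$

uniformly in the horizon and the initial count.

Two questions remain open. We have no closed form for $c^*$ or $\gamma$ when the target is an interval. We also do not know whether the gaps $t_{k+1}-t_k$ decrease monotonically to $\theta$ in that case.

## References

[1] P. Brémaud, Bang-bang controls of point processes, Advances in Applied Probability 8 (2) (1976) 385–394.

[2] P. Brémaud, Point Processes and Queues: Martingale Dynamics, Springer, New York, 1981.

[3] M. Hu, S. Peng, G-Lévy processes under sublinear expectations, arXiv:0911.3533 (2009).

[4] A. Erreygers, J. De Bock, First steps towards an imprecise Poisson process, arXiv:1905.05734 (2019).

[5] B. Defourny, Optimality of an affine intensity policy for maximizing the probability of an arrival count in point-process intensity control, Operations Research Letters (2018).

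[6] Z. Chen, S. Liu, Z. Qian, X. Xu, Explicit solutions for a class of nonlinear backward stochastic differential equations and their nodal sets, arXiv:2006.00222 (2020).

[7] J. Serrin, A symmetry problem in potential theory, Archive for Rational Mechanics and Analysis 43 (1971) 304–318.

[8] X.-Y. Chen, H. Matano, Convergence, asymptotic periodicity, and finite-point blow-up in one-dimensional semilinear heat equations, Journal of Differential Equations 78 (1989) 160–190.

[9] L. Takács, Combinatorial Methods in the Theory of Stochastic Processes, Wiley, New York, 1967.
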